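# Explaining a Non-Private Model Privately on Its Own Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Local explanations are commonly computed on the data that trained the model, so one record can influence every label that the explanation uses. We ask when such explanations can be differentially private although training was not. For least squares over a bounded class, we show that this is possible in general exactly when the class is convex, whatever its complexity. For convex learners with $m$ records and $n$ features, the optimal excess explanation loss is, up to logarithmic factors,
$$\frac{\sqrt n}{\epsilon m}+\min\Big\{\frac{n}{\epsilon m},\frac1{\sqrt{\epsilon m}}\Big\}.$$
The optimal mechanism refits the model. For mechanisms that see only the data and the trained model, the optimal rate has $\epsilon^2m$ in place of $\epsilon m$ in the second term. Reusing the training set is essential: on fresh public data from the same distribution, constant loss can be unavoidable.

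## 1 Introduction

An organization that trains a model on sensitive records may be asked to explain it. A standard response is to fit a linear function to the model's predictions around a point of interest [22]. Patel, Shokri and Zick [21] showed how to do this with differential privacy. They distinguish the *training dataset*, which determines the model, from the *explanation dataset*, on which the linear function is fitted. They also observe that the two often coincide in practice.

Their guarantees for the two datasets are very different. Their mechanism with parameter $\epsilon$ for an explanation dataset of size $m$ has parameter $O(m\epsilon)$ for the training dataset [21, Theorem 5.1]. They explain this gap by a learner in which one record flips every prediction. Dividing $\epsilon$ by $m$ makes their utility bound vacuous, which seems to leave private training as the only option.

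We study the question that this example raises. *Which non-private learners can be explained privately on their own training sets, and how accurately?*

### 1.1 Our Contributions

We consider *convex learners*. These minimize a strongly convex loss, plus any convex penalty, over any convex class of bounded functions. The class need not be privately learnable. For example, the monotone functions on $\mathbb R$ qualify, although they include the thresholds, which cannot be learned privately [2].

Let $\psi(M)=\min\{n/M,\,M^{-1/2}\}$. The table gives the optimal excess loss, up to logarithmic factors and truncation at $1$.

| Setting | Excess loss |
|---|---|
| Fixed public model (known rate [4, 21]) | $\sqrt n/(\epsilon m)$ |
| Convex learner, mechanism sees only data and model | $\sqrt n/(\epsilon m)+\psi(\epsilon^2m)$ |
| Convex learner, mechanism may refit | $\sqrt n/(\epsilon m)+\psi(\epsilon m)$ |
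| Convex learner, explained on held-out data | $\Theta(1)$ |

The price of non-private training is therefore additive, and it is bounded independently of the dimension. We also prove that every non-convex least squares class has an explanation problem on which the loss does not vanish.

Our main technical result (Theorem 4.2) privately releases any bounded vector statistic that is linear in the fitted values. Its Euclidean error is $\tilde O(1/\sqrt{\epsilon m}+\sqrt n/(\epsilon m))$. Gaussian noise calibrated to the worst-case sensitivity of such a statistic has size about $\sqrt n/(\epsilon\sqrt m)$.

### 1.2 Related Work

Shokri, Strobel and Zick [23] show that explanations leak training data. Existing ways to use a non-private learner privately typically aggregate models trained on parts of the data [5, 11, 17]. Their accuracy rests on generalization or on agreement among those models. We assume neither, and we explain the model trained on the full dataset.

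For a scalar statistic, inverse sensitivity mechanisms [3] and privacy wrappers [19] already convert stability into privacy. Brown et al. [9] estimate a single regression parameter through optimal loss values. Our contribution is the vector case with dimension-free overhead.

Block et al. [7] add noise to predictions on public points, after modifying the learner to make those predictions stable. This is the closest antecedent of our basic mechanism. In our setting the points are private and the learner is given.

We use several known tools:

- stability from strong convexity [8];
- the separation of a record's own output from the other outputs, as in joint privacy [16];
- the projection mechanism [20], which we apply with a private body;
- noisy second moments [14] and Gaussian smoothing of optimizers [6];
- private Assouad arguments [1] and fingerprinting [13].

Lee, Bartlett and Williamson [18] used non-unique nearest points to show the importance of convexity in non-private learning. Theorem 5.3 adapts that idea.

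## 2 Problem Statement

A training set is $\mathcal T=((x_i,y_i))_{i\le m}$ with $x_i\in\mathbb R^n$. Two training sets are *neighbors* if they differ in one record. Vector norms are Euclidean unless marked otherwise. Throughout,
$$0<\epsilon\le1,\qquad N:=\epsilon m\ge2,\qquad 0<\delta\le\frac1{100m},\qquad L:=\log(1/\delta).$$

### 2.1 Learners and Model Explanations

A *convex learner* returns a minimizer $f_{\mathcal T}$ of
$$\mathrm{Obj}_{\mathcal T}(f)=\sum_{i}\ell(f(x_i),y_i)+\mathrm{pen}(f)\qquad\text{over } f\in\mathcal F,$$
where:

- $\mathcal F$ is a nonempty convex set of functions $\mathbb R^n\to[-1,1]$, closed (hence compact) in the pointwise topology;
- $\mathrm{pen}:\mathcal F\to\mathbb R$ is convex and lower semicontinuous, and may be zero;
- $\ell(\cdot,y):[-1,1]\to[0,\Lambda]$ is continuous, and $a\mapsto\ell(a,y)-a^2$ is convex.

The square loss with labels in $[-1,1]$ has $\Lambda=4$. A multiple of the logistic loss also qualifies. Examples of classes include bounded monotone or Lipschitz functions, the unit ball of a kernel space with kernel bounded by $1$, and the closed convex hull of any set of classifiers. We write $u=(f_{\mathcal T}(x_i))_{i\le m}$ for the *fitted values*.

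Fix a public point of interest $z$ and a non-increasing weight $\alpha$ with $0\le\alpha(\varrho)\le\min\{1,\varrho^{-2}\}$. We call such weights *admissible*. They include the Gaussian weight and the stable weight of [21] with $c\le2$. Following [21], the local loss of $\phi\in\mathcal C=\{\phi:\|\phi\|\le k\}$ is
$$\mathcal L(\phi)=\frac1m\sum_i\alpha(\|x_i-z\|)\big(\phi^\top(x_i-z)-u_i\big)^2 .$$
The *excess loss* is $\mathcal E(\phi)=\mathcal L(\phi)-\min_{\mathcal C}\mathcal L$. We treat $k$ and $\Lambda$ as constants.

### 2.2 Evaluation Metrics

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged. A mechanism is $(\epsilon,\delta)$-DP if its output laws on neighbors are $(\epsilon,\delta)$-close. The model is retrained on the neighbor, so this covers both roles of a record.

- A *learner-aware* mechanism is designed for one convex learner.
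- A *learner-agnostic* mechanism is a single randomized map $\mathcal M(\mathcal T,f)$ such that $\mathcal T\mapsto\mathcal M(\mathcal T,f_{\mathcal T})$ is private for every convex learner with loss bound $\Lambda$.

Let $\mathrm{Err}_{\rm aware}$ and $\mathrm{Err}_{\rm agn}$ be the best values of $\mathbb E\,\mathcal E$ that $(\epsilon,\delta)$-DP mechanisms of each kind can guarantee, in the worst case over convex learners and training sets.

**Theorem 2.1 (Optimal Utility Loss).** *Let $k=1$ and $\Lambda\ge4$, and let $\alpha$ be admissible with $\alpha(1)>0$. Then*
$$\mathrm{Err}_{\rm aware}\approx\min\Big\{1,\frac{\sqrt n}{\epsilon m}+\psi(\epsilon m)\Big\},\qquad 
\mathrm{Err}_{\rm agn}\approx\min\Big\{1,\frac{\sqrt n}{\epsilon m}+\psi(\epsilon^2 m)\Big\}.$$
*Here $\approx$ means that the ratio of the two sides lies between $\Omega(\alpha(1))$ and $O(L^3)$.*

*Proof.* Combine Theorems 3.4, 4.2 and 5.1 with the bound $\mathcal E(0)\le1$. ∎

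Set $\gamma=9\sqrt{2\log(10/\delta)}/\epsilon$. Adding Gaussian noise of standard deviation $\gamma\Delta$ to each coordinate of a vector of sensitivity $\Delta$ is $(\epsilon/8,\delta/8)$-DP [12, Theorem A.1]. We call this a *Gaussian step*. The symbols $\xi$ and $\zeta$, with any decorations, denote independent standard Gaussian vectors.

## 3 A Basic Learner-Agnostic Mechanism

### 3.1 Sensitivity of the Fitted Values

One record can change a convex learner's predictions drastically at new points. Its effect at the other training points is limited.

**Lemma 3.1 (In-Sample Stability).** *If $\mathcal T$ and $\mathcal T'$ differ in record $i$, their fitted values satisfy $\sum_{j\ne i}(u_j-u'_j)^2\le\Lambda$.*

*Proof.* See Appendix A.

### 3.2 From Statistics to Explanations

Let $g:\mathbb R^n\to\mathbb R^n$ be a public map with $\|g(x)\|\le1$. Let $G$ be the $n\times m$ matrix with columns $g_i=g(x_i)$, and put
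$$\mu=\frac1mGu,\qquad t=\frac1m\|G\|_F^2\le1 .$$
It suffices to estimate $\mu$ with an error that adapts to $t$.

**Lemma 3.2 (Reduction).** *Suppose that for every $g$ there is an $(\epsilon/2,\delta/2)$-DP estimate $\tilde\mu$ with $\mathbb E\|\tilde\mu-\mu\|^2\le t/M+\rho^2$ on every training set. Then one call to it yields an $(\epsilon,\delta)$-DP explanation with*
$$\mathbb E\,\mathcal E=O\big(\psi(M)+\rho+\gamma\sqrt n/m\big).$$
*The reduction uses no information about the learner.*

*Proof.* See Appendix B.

### 3.3 Privacy and Utility Guarantees

Both of our mechanisms compute a very noisy private vector, denoise it using the private matrix $G$, and privatize the result again. For $\lambda\ge0$, the denoiser is
$$\Pi_\lambda(Y)=Gr,\qquad r\in\operatorname*{arg\,min}_{r\in[-2,2]^m}\ \|Gr-Y\|^2+\lambda\|r\|^2 .$$
The vector $Gr$ is unique even when $r$ is not. The box constraint makes the second privatization cheap.

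**Lemma 3.3 (Denoising with Private Features).**

*(a) For fixed $Y$, replacing one column of $G$ moves $\Pi_\lambda(Y)$ by at most $8$.*

*(b) For every $r^\circ\in[-2,2]^m$, the difference $v=r-r^\circ$ satisfies*
$$\|Gv\|^2+\lambda\|v\|^2\le\langle Y-Gr^\circ,Gv\rangle-\lambda\langle r^\circ,v\rangle .$$

*(c) If $\lambda>0$ and $Y=Gr^\circ+\tau\zeta$ with $r^\circ\in[-2,2]^m$ fixed, then*
$$\mathbb E\|\Pi_\lambda(Y)-Gr^\circ\|^2\le\tfrac14\big(\tau^2\|G\|_F^2/\lambda+\lambda\|r^\circ\|^2\big).$$

*Proof.* See Appendix C.

> **Algorithm 1 (Learner-agnostic release)**
> 1. Set $\sigma=\gamma\sqrt\Lambda$ and $\tau=2\gamma(1+3\sigma\sqrt L)$.
> 2. Compute $Y=G(u+\sigma\xi)+\tau\zeta$.
> 3. Return $\tilde\mu=\frac1m\big(\Pi_0(Y)+8\gamma\zeta'\big)$.

The noise $\sigma\xi$ hides a record's effect on the other fitted values. It enters through $G$, so its size does not grow with $n$.

**Theorem 3.4 (Learner-Agnostic Upper Bound).** *Algorithm 1 is $(\epsilon/2,\delta/2)$-DP for every convex learner, and*
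$$\mathbb E\|\tilde\mu-\mu\|^2=O(L^3)\Big(\frac t{\epsilon^2m}+\psi(\epsilon^2m)^2+\frac n{N^2}\Big).$$
*Consequently, $\mathrm{Err}_{\rm agn}=O(L^3)\big(\sqrt n/N+\psi(\epsilon^2m)\big)$.*

*Proof.* See Appendix D.

## 4 A Multiscale Mechanism with Refitting

### 4.1 Stabilizing the Learner

For $w\in\mathbb R^n$, let $u(w)$ be the fitted values of a minimizer of the *tilted objective*
$$\mathrm{Obj}_{\mathcal T}(f)-\sum_i\langle w,g_i\rangle f(x_i).$$
For the square loss, this is an ordinary refit with labels $y_i+\langle w,g_i\rangle/2$. The vector $Gu$ can have sensitivity of order $\sqrt m$. Averaging over random tilts reduces this at the cost of some bias.

**Lemma 4.1 (Random Tilts).** *Let $0<s\le1$. Then $\mathbb E\|u(s\xi)-u\|^2\le s^2\|G\|_F^2/4$, and $G\,\mathbb E\,u(s\xi)$ has sensitivity at most $(\Lambda+2)/s$.*

*Proof.* See Appendix E.

### 4.2 Combining the Scales

A small $s$ gives low bias but high sensitivity. We therefore start from $s=1$ and release the corrections between consecutive dyadic scales. The correction at scale $s$ needs noise proportional to $1/s$, but it comes from a label vector of norm proportional to $s$. These factors cancel in Lemma 3.3(c), so every scale can be denoised to the same accuracy.

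> **Algorithm 2 (Multiscale release)**
> 1. Set $J=\lceil\frac12\log_2N\rceil$, $s_j=2^{-j}$, $K=\Lambda+4$, $\tau=2K\gamma\sqrt J$ and $R=\lceil2m^2\log(32m(J+1)/\delta)\rceil$.
> 2. For $j=0,\dots,J$, compute $\bar u_j=\frac1R\sum_{l\le R}u(s_j\xi_{j,l})$.
> 3. For $j=1,\dots,J$, compute $Y_j=G(\bar u_j-\bar u_{j-1})+(\tau/s_j)\zeta_j$.
> 4. Return $\tilde\mu=\frac1m\big(G\bar u_0+\sum_{j=1}^J\Pi_{\tau/s_j^2}(Y_j)+(K+8J)\gamma\zeta'\big)$.

**Theorem 4.2 (Learner-Aware Upper Bound).** *For every convex learner, Algorithm 2 is $(\epsilon/2,\delta/2)$-DP, makes $O(m^2L^2)$ refits, and satisfies*
$$\mathbb E\|\tilde\mu-\mu\|^2=O(L^3)\Big(\frac tN+\frac n{N^2}\Big).$$
*Consequently, $\mathrm{Err}_{\rm aware}=O(L^3)\big(\sqrt n/N+\psi(N)\big)$.*

*Proof.* See Appendix F.

## 5 Limits on Protecting the Training Dataset

Both upper bounds are tight up to logarithmic factors, already for the square loss.

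**Theorem 5.1 (Lower Bounds).** *Under the assumptions of Theorem 2.1:*

*(a) $\mathrm{Err}_{\rm aware}=\Omega(\alpha(1)\,\psi(N))$;*

*(b) $\mathrm{Err}_{\rm agn}=\Omega(\alpha(1)\min\{1,\psi(\epsilon^2m)\})$;*

*(c) $\mathrm{Err}_{\rm agn}\ge\mathrm{Err}_{\rm aware}=\Omega(\alpha(1)\min\{1,\sqrt n/N\})$.*

*Proof.* See Appendix G.

Part (c) is the usual fingerprinting bound, which we verify for this loss.

One might expect a separate explanation dataset to be safer for the training records. It can instead make accurate private explanation impossible.

**Theorem 5.2 (Held-Out Explanation Data).** *Let $k=1$. For every $m$ there are a convex least squares learner and a distribution $\mathcal D$ with the following property. Draw $\mathcal T\sim\mathcal D^m$, and define $\mathcal L$ using the predictions of $f_{\mathcal T}$ on an independent public sample from $\mathcal D$ of any positive size. Then every mechanism that is $(\epsilon,\delta)$-DP in $\mathcal T$ has $\mathbb E\,\mathcal E\ge3\alpha(1)/32$.*

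*Proof.* See Appendix H.

Convexity is also necessary, class by class. Let $\mathcal F$ be any nonempty, pointwise closed class of functions $\mathbb R^n\to[-1,1]$, trained by unpenalized least squares with any tie-breaking rule. Call $\mathcal F$ *privately explainable* if, for every bounded label range, admissible $\alpha$, point $z$ and radius $k$, there are $(1,m^{-2})$-DP mechanisms whose worst-case expected excess loss on the training set tends to $0$ as $m\to\infty$.

**Theorem 5.3 (Characterization).** *$\mathcal F$ is privately explainable if and only if it is convex.*

*Proof.* See Appendix I.

## 6 Broader Impact

Our mechanisms let an organization publish an explanation of an internal model without replacing that model by a private one. The guarantee covers the explanation only. Publishing the model or its raw predictions needs separate protection.

The privacy proofs assume bounded predictions and exact minimization. They do not cover the random forests and neural networks used in the experiments of [21]. Our results are theoretical, and Algorithm 2 needs many refits.

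## 7 Conclusions

Convex learners can be explained privately on their own training sets, and we have determined the optimal loss with and without access to the learner. Two questions remain open: whether the logarithmic gap can be closed, and how few refits suffice to attain the learner-aware rate.

## A Proof of Lemma 3.1

For $f\in\mathcal F$ and $0<a<1$, minimality and strong convexity give
$$\mathrm{Obj}_{\mathcal T}(f_{\mathcal T})\le\mathrm{Obj}_{\mathcal T}((1-a)f_{\mathcal T}+af)\le(1-a)\mathrm{Obj}_{\mathcal T}(f_{\mathcal T})+a\,\mathrm{Obj}_{\mathcal T}(f)-a(1-a)\sum_j(f(x_j)-u_j)^2 .$$
Rearranging, dividing by $a$ and letting $a\to0$ yields
$$\mathrm{Obj}_{\mathcal T}(f)-\mathrm{Obj}_{\mathcal T}(f_{\mathcal T})\ge\sum_j(f(x_j)-u_j)^2. \tag{1}$$
Apply (1) to $\mathcal T$ with $f=f_{\mathcal T'}$, and to $\mathcal T'$ with $f=f_{\mathcal T}$, and add. On the left, the penalties and the common records cancel. What remains is two differences of losses, which total at most $2\Lambda$. The right side is at least $2\sum_{j\ne i}(u_j-u_j')^2$. ∎

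## B Proof of Lemma 3.2

Write $\alpha_i=\alpha(\|x_i-z\|)$. Up to an additive constant, $\mathcal L(\phi)=\phi^\top H\phi-2b^\top\phi$, where
$$H=\frac1m\sum_i\alpha_i(x_i-z)(x_i-z)^\top,\qquad b=\frac1m\sum_i\alpha_iu_i(x_i-z).$$

**Mechanism.** The matrix $H$ has Frobenius sensitivity at most $2/m$. Release it by a Gaussian step, symmetrize, and replace negative eigenvalues by zero to obtain $\hat H$. The last operation at most doubles the error in operator norm. An $n\times n$ standard Gaussian matrix has expected norm at most $2\sqrt n$. Hence $\eta=\|\hat H-H\|_{\rm op}$ satisfies $\mathbb E\eta\le8\gamma\sqrt n/m$. Set
$$\kappa=\frac{8\gamma\sqrt n}m+\rho+\psi(M),\qquad A=\hat H+\kappa I,\qquad g(x)=\sqrt\kappa\,\alpha(\|x-z\|)\,A^{-1/2}(x-z).$$
Admissibility gives $\varrho\,\alpha(\varrho)\le1$, so $\|g(x)\|\le1$. Obtain $\tilde\mu$ for this $g$, put $\tilde b=A^{1/2}\tilde\mu/\sqrt\kappa$, and return a minimizer $\hat\phi$ of $\phi^\top\hat H\phi-2\tilde b^\top\phi$ over $\mathcal C$. Privacy follows by adaptive composition.

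**Utility.** Let $\phi^*$ minimize $\mathcal L$ over $\mathcal C$. Put $v=\hat\phi-\phi^*$ and $\mathcal E=\mathcal E(\hat\phi)$. First-order optimality of $\phi^*$ gives $v^\top Hv\le\mathcal E$, so
$$v^\top Av\le\mathcal E+4k^2(\eta+\kappa).$$
Since $b=A^{1/2}\mu/\sqrt\kappa$, optimality of $\hat\phi$ gives
$$\mathcal E\le2k^2\eta+2\langle\tilde b-b,v\rangle\le2k^2\eta+\tfrac12v^\top Av+\frac2\kappa\|\tilde\mu-\mu\|^2 .$$
Together these imply $\mathcal E\le8k^2\eta+4k^2\kappa+\frac4\kappa\|\tilde\mu-\mu\|^2$.

Because $\alpha_i^2\le\alpha_i$, we have $t\le\kappa\operatorname{tr}(A^{-1}H)$. Also $\operatorname{tr}H\le1$ and $H\preceq(1+\eta/\kappa)A$. Therefore $\mathbb E\,t/\kappa\le\min\{2n,1/\kappa\}$, and
$$\mathbb E\,\mathcal E\le12k^2\kappa+\frac{4\min\{2n,1/\kappa\}}M+\frac{4\rho^2}\kappa .$$
Since $\kappa\ge\psi(M)$, the middle term is at most $8\psi(M)$. Since $\kappa\ge\rho$, the last term is at most $4\rho$. ∎

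## C Proof of Lemma 3.3

**(b)** The optimality condition is $\langle Gr-Y,Gv\rangle+\lambda\langle r,v\rangle\le0$. Substitute $r=r^\circ+v$.

**(a)** Let $r,r'$ be minimizers for inputs $Y,Y'$ and the same matrix. Adding their optimality conditions gives
$$\|G(r-r')\|^2\le\langle Y-Y',G(r-r')\rangle .$$
So the denoiser of any matrix is $1$-Lipschitz.

Let $\Pi^-$ be the denoiser for $G$ with column $i$ deleted. Fixing $r_i$ at its optimal value shows that
$$\Pi_\lambda(Y)=\Pi^-(Y-r_ig_i)+r_ig_i .$$
This is within $2|r_i|\le4$ of $\Pi^-(Y)$, which does not depend on column $i$.

**(c)** The right side of (b) equals
$$\langle\tau G^\top\zeta-\lambda r^\circ,v\rangle\le\lambda\|v\|^2+\frac{\|\tau G^\top\zeta-\lambda r^\circ\|^2}{4\lambda}.$$
Cancel $\lambda\|v\|^2$ and take expectations. ∎

## D Proof of Theorem 3.4

**Privacy.** Fix neighbors that differ in record $i$. Condition both runs on the same value of the coordinate $\xi_i$. Except with probability $2\delta^{9/2}\le\delta/8$, we have $|\xi_i|\le3\sqrt L$. Write
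$$Y=\sum_{j\ne i}(u_j+\sigma\xi_j)g_j+\big[(u_i+\sigma\xi_i)g_i+\tau\zeta\big].$$

- The sum post-processes a Gaussian step on $(u_j)_{j\ne i}$, by Lemma 3.1. The post-processing is the same in both runs.
- The bracket is an independent Gaussian step with sensitivity $2(1+3\sigma\sqrt L)$.
- Given $Y$, line 3 is a Gaussian step by Lemma 3.3(a).

The three steps and the exceptional event cost at most $(3\epsilon/8,\delta/2)$.

**Utility.** Apply Lemma 3.3(b) with $\lambda=0$ and $r^\circ=u$. Cauchy–Schwarz gives $\|Gv\|\le\|Y-Gu\|$. Since $\|v\|_\infty\le3$, we also have
$$\|Gv\|^2\le\|\sigma G\xi\|\,\|Gv\|+3\tau\|G^\top\zeta\|_1,$$
which implies $\|Gv\|^2\le\|\sigma G\xi\|^2+6\tau\|G^\top\zeta\|_1$. Taking the better of the two bounds in expectation,
$$\mathbb E\|Gv\|^2\le\sigma^2mt+\min\{n\tau^2,6\tau m\}.$$
It follows that
$$\mathbb E\|\tilde\mu-\mu\|^2\le\frac{\sigma^2t}m+6\,\psi(m/\tau)^2+\frac{64\gamma^2n}{m^2}.$$
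Now $\sigma^2$ and $\gamma^2$ are $O(L/\epsilon^2)$, and $\tau=O(L^{3/2}/\epsilon^2)$. Also $\psi(M/a)\le a\psi(M)$ for $a\ge1$. This proves the error bound, and Lemma 3.2 gives the consequence. ∎

## E Proof of Lemma 4.1

**Bias.** Inequality (1) also holds for the tilted objective, since the tilt is linear. Adding the tilted and untilted versions gives
$$2\|u(w)-u\|^2\le\langle G^\top w,u(w)-u\rangle .$$
So $\|u(w)-u\|\le\frac12\|G^\top w\|$. Take $w=s\xi$, square, and take expectations.

**Sensitivity.** Define
$$V_{\mathcal T}(w)=\max_{f\in\mathcal F}\Big\{\sum_j\langle w,g_j\rangle f(x_j)-\mathrm{Obj}_{\mathcal T}(f)\Big\}.$$
This function is convex and Lipschitz, and $Gu(w)$ is a subgradient at $w$. Hence $\nabla V_{\mathcal T}(w)=Gu(w)$ almost everywhere. Gaussian integration by parts gives
$$G\,\mathbb E\,u(s\xi)=\frac1s\,\mathbb E[\xi\,V_{\mathcal T}(s\xi)].$$
Suppose that $\mathcal T'$ differs in record $i$, with new column $g_i'$. Comparing the two maximized expressions at each $f$ shows that $D=V_{\mathcal T}-V_{\mathcal T'}$ satisfies
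$$|D(w)|\le\Lambda+|\langle w,g_i\rangle|+|\langle w,g_i'\rangle| .$$
For every unit vector $a$, Cauchy–Schwarz now gives
$$\mathbb E[\langle a,\xi\rangle D(s\xi)]\le(\mathbb E D(s\xi)^2)^{1/2}\le\Lambda+2s .$$
The sensitivity is thus at most $(\Lambda+2s)/s\le(\Lambda+2)/s$. ∎

## F Proof of Theorem 4.2

The standing assumptions give $J\le L$, so there are $(J+1)R=O(m^2L^2)$ refits.

**Privacy.** Fix two neighbors and use the same tilts $\xi_{j,l}$ in both runs. Consider the event that $\|\bar u_j-\mathbb E\bar u_j\|_\infty\le1/m$ for all $j$ in both runs. By Hoeffding's inequality [15], it fails with probability at most
$$4m(J+1)e^{-R/(2m^2)}\le\delta/8 .$$
Condition on tilts in this event. Then $\|G(\bar u_j-\mathbb E\bar u_j)\|\le1$ in each run. By Lemma 4.1, the two values of $G\bar u_j$ differ by at most $(\Lambda+2)/s_j+2\le K/s_j$.

The stacked vector $(s_jG(\bar u_j-\bar u_{j-1}))_{j=1}^J$ therefore changes by at most $2K\sqrt J$, so line 3 is a single Gaussian step. Given all $Y_j$, line 4 is a Gaussian step with sensitivity $K+8J$, by Lemma 3.3(a). The total cost is at most $(\epsilon/4,3\delta/8)$.

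**Utility.** Put $r_j^\circ=\bar u_j-\bar u_{j-1}\in[-2,2]^m$. Lemma 4.1 and Minkowski's inequality give
$$(\mathbb E\|\bar u_j-u\|^2)^{1/2}\le\tfrac12s_j\|G\|_F,\qquad(\mathbb E\|r_j^\circ\|^2)^{1/2}\le\tfrac32s_j\|G\|_F .$$
Apply Lemma 3.3(c) conditionally on the tilts, with noise level $\tau/s_j$ and $\lambda=\tau/s_j^2$. This gives
$$\mathbb E\|\Pi_{\tau/s_j^2}(Y_j)-Gr_j^\circ\|^2\le\tfrac14\big(1+\tfrac94\big)\tau\|G\|_F^2\le\tau\|G\|_F^2 .$$
The noiseless terms telescope: $G\bar u_0+\sum_jGr_j^\circ=G\bar u_J$. Since $\|G\|_{\rm op}\le\sqrt m$ and $s_J\le N^{-1/2}$, the remainder $G(\bar u_J-u)$ has root mean square at most $\|G\|_F/(2\sqrt\epsilon)$. Hence
$$m\,(\mathbb E\|\tilde\mu-\mu\|^2)^{1/2}\le\Big(\frac1{2\sqrt\epsilon}+J\sqrt\tau\Big)\sqrt{mt}+(K+8J)\gamma\sqrt n .$$
Substituting $J\le L$, $\tau=O(L/\epsilon)$ and $\gamma=O(\sqrt L/\epsilon)$ proves the error bound. Lemma 3.2 gives the consequence. ∎

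## G Proof of Theorem 5.1

**A two-point inequality.** Let $P,Q$ be $(\epsilon',\delta')$-close, and let $o=\int\min(dP,dQ)$. Apply closeness to the set $\{dP>dQ\}$, apply it in the other direction to the complement, and add. This gives $2-o\le e^{\epsilon'}o+2\delta'$. So for nonnegative functions $F_0,F_1$,
$$\mathbb E_PF_0+\mathbb E_QF_1\ge\frac{2(1-\delta')}{1+e^{\epsilon'}}\,\inf(F_0+F_1). \tag{2}$$
Two laws joined by at most $1/\epsilon$ steps, each $(\epsilon,\delta)$-close, are $(1,e\delta/\epsilon)$-close. Since $\delta/\epsilon\le1/200$, the factor in (2) is then at least $1/2$. In particular, for such laws and any real statistic $Z$,
$$\tfrac12\big[\mathbb E_P(Z-a)^2+\mathbb E_Q(Z-a')^2\big]\ge(a-a')^2/8. \tag{3}$$

**(a)** Let $q=\lfloor1/\epsilon\rfloor$ and $d=\min\{n,\lfloor\sqrt{m/(2q)}\rfloor\}\ge1$. For $\theta\in\{\pm1\}^d$, form a training set that contains, for each $j\le d$,

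- $qd$ copies of $(z+e_j,0)$, and
- $q$ copies of $(z+\sqrt d\,e_j,\theta_j)$.

These are at most $2qd^2\le m$ records. Fill the remainder with $(z,0)$.

Use least squares over the functions that equal $\langle\beta,x-z\rangle$ on these points and zero elsewhere, where $\beta\in[-d^{-1/2},d^{-1/2}]^d$. Coordinate $j$ of the fit minimizes $qd\beta_j^2+q(\sqrt d\beta_j-\theta_j)^2$, so $\beta_j=\theta_j/(2\sqrt d)$. The explanation $\phi=\beta$ is feasible and has zero loss. Thus
$$\mathcal E(\phi)\ge\frac{\alpha(1)qd}m\sum_{j\le d}\Big(\phi_j-\frac{\theta_j}{2\sqrt d}\Big)^2 .$$
Flipping $\theta_j$ changes $q$ records. Average over uniform $\theta$ and apply (3) to each coordinate. We obtain
$$\mathbb E\,\mathcal E\ge\frac{\alpha(1)qd}{8m}=\Omega(\alpha(1)\psi(N)).$$

**(b)** We build chains of neighbors in which each link uses a different learner. Let
$$q=\min\{\lfloor1/\epsilon\rfloor,\lfloor\sqrt{m-1}\rfloor\},\qquad d=\min\{n,\lfloor\sqrt{m-1}/q\rfloor\}\ge1 .$$
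Choose integers $p_1,\dots,p_d\ge q^2d$ with sum $m-1$. For $a\in\{0,\dots,q\}^d$, put $y(a)=(-1)^{\sum_ja_j}$. Let $\mathcal T_a$ consist of $(z,y(a))$ and, for each $j$, $p_j$ copies of $(z+e_j,0)$. Define
$$h_a(z)=y(a)/2,\qquad h_a(z+e_j)=a_j/\sqrt{p_j},\qquad h_a=0\text{ elsewhere}.$$

Suppose that $a$ and $a'$ differ by one in a single coordinate, and name them so that $y(a)=-1$. Consider the class
$$f_\beta=\tfrac12(h_a+h_{a'})+\beta(h_{a'}-h_a),\qquad|\beta|\le\tfrac12 .$$
Then $f_\beta(z)=\beta$. The square loss on the other $m-1$ records has the form $\beta^2+c_1\beta+c_0$.

Take $\mathrm{pen}(f_\beta)=-c_1\beta$. If $z$ has label $y$, the objective is $\beta^2+(\beta-y)^2+c_0$, which is minimized at $\beta=y/2$. This convex learner therefore maps the neighbors $\mathcal T_a,\mathcal T_{a'}$ to $h_a,h_{a'}$. For any learner-agnostic $\mathcal M$, the laws of $\mathcal M(\mathcal T_a,h_a)$ and $\mathcal M(\mathcal T_{a'},h_{a'})$ must then be $(\epsilon,\delta)$-close. The construction also shows that every pair $(\mathcal T_a,h_a)$ arises from some convex learner.

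The vector $(a_j/\sqrt{p_j})_j$ has norm at most $1$, so the excess loss on $(\mathcal T_a,h_a)$ is
$$\mathcal E(\phi)=\frac{\alpha(1)}m\sum_{j\le d}(\sqrt{p_j}\,\phi_j-a_j)^2 .$$
Average over $a\in\{0,q\}^d$. Changing one coordinate takes $q\le1/\epsilon$ links, so (3) gives $\mathbb E\,\mathcal E\ge\alpha(1)q^2d/(8m)$. This is $\Omega(\alpha(1)\psi(\epsilon^2m))$ if $q=\lfloor1/\epsilon\rfloor$, and $\Omega(\alpha(1))$ otherwise.

**(c)** The first inequality follows from the definitions. For the second, let $d=\min\{n,\lfloor N^2\rfloor\}$ and $p=\lfloor\sqrt d/(36\epsilon)\rfloor\le m$. If $p=0$, the claimed bound is $O(\alpha(1)/m)$ and follows from (a). Assume $p\ge1$, and let $\mathcal F$ contain only the constant function $1$.

Draw $\nu$ uniformly from $[-1,1]^d$. Given $\nu$, draw $X_1,\dots,X_p\in\{\pm1\}^d$ with independent entries and mean $\nu$. Use the points $x_i=z+X_i/\sqrt d$, place the other records at $z$, and set all labels to $0$.

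Let $\phi$ denote the first $d$ coordinates of the output, and put $Z_i=\langle\phi,X_i-\nu\rangle$. Differentiating the likelihood gives
$$\mathbb E\Big[\phi_j\sum_i(X_{ij}-\nu_j)\,\Big|\,\nu\Big]=(1-\nu_j^2)\,\partial_{\nu_j}\mathbb E[\phi_j\mid\nu].$$
Integrating by parts and summing over $j$ yields $\sum_i\mathbb EZ_i=2\,\mathbb E\langle\phi,\nu\rangle$.

Let $Z_i'=\langle\phi',X_i-\nu\rangle$, where $\phi'$ is computed after replacing $X_i$ by a conditionally independent copy. Then $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le1$. The positive and negative parts of $Z_i'$ therefore have equal means, each at most $1/2$. Both $|Z_i|$ and $|Z_i'|$ are at most $2\sqrt d$. Applying privacy to the two parts separately, and using $\sqrt d\,\delta\le\epsilon/100$, gives
$$\mathbb EZ_i\le\sinh\epsilon+4\sqrt d\,\delta\le2\epsilon .$$
Hence $\mathbb E\langle\phi,\nu\rangle\le\epsilon p$ and $\mathbb E\langle\phi,X_i\rangle\le3\epsilon p$. Dropping the quadratic term of $\mathcal L$,
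$$\mathbb E[\mathcal L(\phi)-\mathcal L(0)]\ge-\frac{\alpha(1)p}m\cdot\frac{6\epsilon p}{\sqrt d}\ge-\frac{\alpha(1)p}{6m}.$$

Now consider the feasible vector $\nu/\sqrt d$. Its prediction $\langle\nu,X_i\rangle/d$ has mean $1/3$ and second moment at most $\mathbb E\|\nu\|^2/d=1/3$. So
$$\mathbb E[\mathcal L(\nu/\sqrt d)-\mathcal L(0)]\le-\frac{\alpha(1)p}{3m}.$$
Subtracting gives $\mathbb E\,\mathcal E\ge\alpha(1)p/(6m)=\Omega(\alpha(1)\min\{1,\sqrt n/N\})$. ∎

## H Proof of Theorem 5.2

Under $\mathcal D$, let $x=z+\varrho e_1$ with $\varrho$ uniform on $[1/2,1]$, and let the label be an independent uniform sign.

For each set $S$ of $m$ points and each labeling $y\in\{\pm1\}^S$, let $h_{S,y}$ equal $y$ on $S$ and equal $\frac12\prod_{x\in S}y_x$ elsewhere. Use least squares over the closed convex hull of these functions.

Almost surely, all training and explanation points are distinct. Let $(S,y)$ be the training set. Since $h_{S,y}$ has zero training loss, so does $f_{\mathcal T}$.

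On the finitely many sampled points, $f_{\mathcal T}$ is a convex combination of restrictions of functions $h_{S',y'}$. Its values on $S$ are $\pm1$, so every function in the combination agrees with it on $S$. This forces $(S',y')=(S,y)$. Thus $f_{\mathcal T}=\frac12\prod_iy_i$ on the entire explanation dataset.

Let $\mathcal E_\pm$ be the excess loss when all predictions equal $\pm1/2$. Compare $\phi$ with the feasible explanations $\pm e_1/2$. At each explanation point,
$$(\phi_1\varrho-\tfrac12)^2+(\phi_1\varrho+\tfrac12)^2-\tfrac12(1-\varrho)^2\ge\tfrac38 .$$
Every weight is at least $\alpha(1)$, so $\mathcal E_++\mathcal E_-\ge3\alpha(1)/8$.

Flipping $y_1$ preserves the law of $\mathcal T$, produces a neighbor, and exchanges the two cases. Inequality (2), with factor $1/2$, gives $2\,\mathbb E\,\mathcal E\ge3\alpha(1)/16$. ∎

## I Proof of Theorem 5.3

If $\mathcal F$ is convex and the labels lie in $[-B,B]$, apply Theorem 3.4 with $\Lambda=(1+B)^2$ and $m\ge100$.

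Suppose that $\mathcal F$ is not convex. Then some convex combination of two members has a pointwise neighborhood disjoint from $\mathcal F$. So there are distinct points $x_1,\dots,x_d$ for which
$$W=\{(f(x_1),\dots,f(x_d)):f\in\mathcal F\}$$
is compact and not convex.

The Bunt–Motzkin theorem [10, Chapter 12] states that a nonempty closed subset of $\mathbb R^d$ is convex if every point of $\mathbb R^d$ has a unique nearest point in it. Hence some $y\in\mathbb R^d$ has two distinct nearest points $a,a'\in W$. Take a label range that contains $[-1,1]$ and all coordinates of $y$.

Let $m=pd$. For each $j$, let $\mathcal T$ contain $p-1$ copies of $(x_j,y_j)$ and one copy of $(x_j,a_j)$. The training loss at $w\in W$ is
$$(p-1)\|w-y\|^2+\|w-a\|^2,$$
whose unique minimizer is $a$. Define $\mathcal T'$ in the same way from $a'$. The two training sets differ in at most $d$ records, however large $m$ is.

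Choose $j$ with $a_j\ne a_j'$. Choose $0<\varrho\le1$ smaller than half of every distance between the points $x_i$. Set $z=x_j-\varrho e_1$, $\alpha=\mathbf 1_{[0,\varrho]}$ and $k=1/\varrho$.

Only $x_j$ receives weight, so the two excess losses are $(\varrho\phi_1-a_j)^2/d$ and $(\varrho\phi_1-a_j')^2/d$. Their sum is at least $(a_j-a_j')^2/(2d)$.

The output laws of a $(1,m^{-2})$-DP mechanism on $\mathcal T$ and $\mathcal T'$ are $(d,\,de^dm^{-2})$-close. By (2), for all large $p$, one of the two expected excess losses is at least
$$\frac{(a_j-a_j')^2}{4d(1+e^d)} .$$
This bound is positive and does not depend on $m$, so $\mathcal F$ is not privately explainable. ∎
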